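# Forgetting Time of Controlled Finite Markov Chains under Switched and Slowly Varying Randomized Rules

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider a finite controlled Markov chain driven by a sequence of randomized decision rules fixed in advance, and ask how long it can remember its initial state. The only assumption on the chain is that each deterministic stationary rule mixes within $\tau$ steps. If every rule is held for at least $\Delta\ge\tau$ steps, the worst-case forgetting time is $\tau^2\exp(\tau^2/\Delta)$. If the rules instead change by at most $v\le 1/(2\tau)$ per step, it is $\tau^2\exp(\sqrt{v\tau^3})$. Both formulas hold up to constants and powers of $\ln\tau$, in the exponent and in front, uniformly in the numbers of states and actions. Random delays of the switching instants remove the exponential factor from the law averaged over the delays, provided the blocks have length at least of order $\tau\ln\tau$.

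## I. INTRODUCTION

An adaptive controller of a Markov chain keeps changing its decision rule, while its analysis usually treats the chain as nearly stationary. Two devices serve to justify this: each rule is held over a block of time, and consecutive rules are kept close. The mirror descent algorithm of Nazin and Miller [1] uses both. Its randomized rules come from mixtures of the vertices of the stationary frequency polytope, and its block lengths are only required to tend to infinity. This suggests a quantitative question. Suppose that the deterministic rules, which give the vertices, mix within $\tau$ steps. How long must the blocks be, or how slow the changes, for the chain to forget its initial state?

The question is often avoided by assuming that every rule contracts total variation in one step [2], [3]. The weaker assumption on deterministic rules is standard in sample complexity theory [4], [5]. Perturbation and adiabatic arguments, cf. [6], [7], use a bound $\theta$ on the mixing times of the randomized rules actually applied. They need blocks of length about $\theta$, or changes of size about $\theta^{-2}$ per step. The merging bounds of [8], [9] need stability or monotonicity of reference measures, which is not available here. For a single lazy chain, [10] bounds the mixing time by the square of an averaging time, with a factor depending on the least stationary probability.

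We determine the worst-case forgetting time for rule sequences fixed in advance, up to logarithmic factors in the exponent and in front. The critical block length is $\tau^2$ and the critical speed is $\tau^{-3}$. The perturbation argument cannot get past speed $\tau^{-4}$, since $\theta$ is at least of order $\tau^2$ in our example. Beyond the critical values we obtain the exponents $\tau^2/\Delta$ and $\sqrt{v\tau^3}$, which to our knowledge are new.

The proof follows a negative power of a positive solution of the backward equation. This idea goes back to Nash and Moser [11], [12]; see also [13]. The random delays resemble the phase randomization of [14].

Section II states the problem, Section III gives the results, and Section IV describes the strategies behind them. The proofs are collected in the Appendix.

## II. STATEMENT OF PROBLEM

### A. Preliminary assumptions

The chain has states $i=1,\dots,K$, actions $\ell=1,\dots,N$, and transition probabilities $\pi^\ell_{ij}$. A *rule* is a stochastic $K\times N$ matrix $d=\|d^{i\ell}\|$. Its transition matrix $\Pi(d)$ has entries $\sum_\ell d^{i\ell}\pi^\ell_{ij}$. A *deterministic rule* $\phi$ assigns one action $\phi(i)$ to each state.

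Distributions are row vectors, and $\|\cdot\|_{\rm TV}$ is half the $\ell_1$-norm. For a stochastic matrix $Q$ put
$$\delta(Q)\triangleq\max_{i,i'}\|Q(i,\cdot)-Q(i',\cdot)\|_{\rm TV}=1-\min_{i,i'}\sum_j\min\{Q_{ij},Q_{i'j}\}.\tag{1}$$
This coefficient is submultiplicative. Let $\tau$ be a positive integer.

**A1.** $\delta(\Pi(\phi)^\tau)\le1/2$ for every deterministic rule $\phi$.

*Remark 1:* In [1] a chain is called weakly regular if $\Pi(d)$ is regular for all $d$ with positive entries. This alone does not imply A1. However, the algorithm of [1] draws a uniform action with a small probability $\varepsilon$. For fixed $\varepsilon>0$, absorbing this draw into $\pi^\ell_{ij}$ turns any weakly regular chain into one satisfying A1 for some finite $\tau$. □

### B. Control strategies

A *schedule* is a sequence of rules $(d_t)_{t\ge0}$ fixed in advance. We consider two classes.

- A schedule is *$\Delta$-held* if it is constant on blocks $[t_s,t_{s+1})$ with $t_0=0$ and $t_{s+1}-t_s\ge\Delta$, where $\Delta$ is an integer.
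- A schedule is *$v$-slow* if $\frac12\sum_\ell|d^{i\ell}_{t+1}-d^{i\ell}_t|\le v$ for all $i$ and $t$.

### C. Forgetting time

Put $Q_t\triangleq\Pi(d_0)\cdots\Pi(d_{t-1})$. The *forgetting time* is $\inf\{t:\delta(Q_t)\le1/2\}$. Let $F_{\rm hold}(\tau,\Delta)$ and $F_{\rm slow}(\tau,v)$ be its suprema over the respective class of schedules and over all chains satisfying A1, with arbitrary $K$ and $N$.

## III. MAIN RESULTS

Below, $c$ and $C$ are positive absolute constants which may change from place to place. We assume throughout that $\tau$ exceeds an absolute constant. This is harmless for the upper bounds, since A1 is preserved when $\tau$ grows.

**Theorem 1:** Let $\Delta\ge\tau$. Under A1, every rule $d$ satisfies
$$1-\delta(\Pi(d)^\Delta)\ge c\exp\left(-C\tau^2\ln^2\tau/\Delta\right).\tag{2}$$
Moreover,
$$c\,\tau^2e^{c\tau^2/\Delta}\le F_{\rm hold}(\tau,\Delta)\le C\tau^2\ln^2\tau\;e^{C\tau^2\ln^2\tau/\Delta}.\tag{3}$$
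If instead $\Delta\le c\tau$, then $F_{\rm hold}(\tau,\Delta)=\infty$. □

**Theorem 2:** For $0<v\le1/(2\tau)$,
$$c\,\tau^2e^{c\sqrt{v\tau^3}}\le F_{\rm slow}(\tau,v)\le C\tau^2\ln^2\tau\;e^{C\sqrt{v\tau^3\ln^3\tau}}.\tag{4}$$
If instead $v\ge C/\tau$, then $F_{\rm slow}(\tau,v)=\infty$. □

For each $\tau$, all these lower bounds hold on one weakly regular chain with three actions and $O(\tau)$ states. They arise from a resonance between the schedule and the chain, which random delays destroy.

**Theorem 3:** Let A1 hold, and let an arbitrary preassigned sequence of rules be applied by the delayed strategy of Section IV-A. Let $\bar Q_t$ be its $t$-step transition matrix, averaged over the delays. Then
$$1-\delta(\bar Q_t)\ge c\exp\left(-C\tau^2\ln^2\tau/t\right)\qquad\text{for }t\ge C\tau\ln\tau,\tag{5}$$
and $\delta(\bar Q_t)\le1/2$ for $t\ge C\tau^2\ln^2\tau$. □

*Remark 2:* An adaptive controller can store the initial state in its own memory, so the restriction to preassigned rules is needed. Inequality (2) still applies to each block of an adaptive algorithm, conditionally on the past. The lower bounds concern the law of the state at a given time. They are not bounds on cumulative losses. □

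## IV. DEFINITION OF THE STRATEGIES

### A. Randomly delayed switching

Put
$$m\triangleq16\tau,\qquad k\triangleq\lceil3\log_2\tau\rceil,\qquad H\triangleq km.$$

1) Fix rules $d^{(0)},d^{(1)},\dots$ and instants $t_0=0$, $t_{s+1}\ge t_s+2H$.
2) Put $J_0=0$. Draw independent delays $J_1,J_2,\dots$, each a sum of $k$ independent variables uniform on $\{1,\dots,m\}$.
3) Apply $d^{(s)}$ at times $t_s+J_s\le t<t_{s+1}+J_{s+1}$.

### B. The extremal chain

Let $w$ be a large integer and $n=64w$. Each state has a position $x$ modulo $n$. There is one *free* state at each position, and the free state at $0$ is the *gate*. Positions $1\le x<24w$ also carry *station* states. Each of these has a lane, *active* or *passive*, and a label, $0$ or $1$. The actions are *stop*, *go* and *reset*.

1) A free state other than the gate moves to the free state at $x+1$, whatever the action.
2) The gate moves to the active state at position $1$. The label is $1$ if the action is go, and $0$ otherwise.
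3) In the active lane, stop keeps the position and go adds $2$. The lane then becomes passive with probability $1/n$; call this a *drop*. In the passive lane, both actions add $1$. The label is kept. If the new position is at least $24w$, the state becomes free.
4) At a station state, reset leads to the free state at $8w+1+U$, where $U$ is uniform on $\{-w,\dots,w\}$.

States unreachable from the gate are deleted.

*Proposition 1:* This chain is weakly regular and satisfies A1 for all $\tau\ge C_0n$, where $C_0\ge1$ is an absolute constant. □

### C. Two resonant schedules

Call the multiples of $n/2$ *beats*.

*Held schedule.* Let $\Delta'$ be the least odd multiple of $n/2$ with $\Delta'\ge\Delta$, and put $t_s=s\Delta'$. In block $s$, the gate assigns label $s\bmod2$. Station states with this label choose stop or go with equal probabilities. Those with the other label choose reset.

*Slow schedule.* At time $t$, every state chooses reset with probability
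$$\alpha_t=\min\left\{1,\;v\left(w-{\rm dist}(t,\tfrac n2\mathbb Z)\right)_+\right\},$$
and otherwise chooses stop or go with equal probabilities.

These schedules are $\Delta$-held and $v$-slow, respectively.

## V. CONCLUSIONS

Under A1, preassigned rules give forgetting within $O(\tau^2\ln^2\tau)$ steps if they are held for $\tau^2\ln^2\tau$ steps, or if they vary at speed at most $(\tau\ln\tau)^{-3}$. Relaxing either requirement by a power of $\tau$ allows a superpolynomial forgetting time. With random delays, blocks of order $\tau\ln\tau$ suffice for the averaged law. We have not determined whether the logarithmic factors are necessary.

## REFERENCES

[1] A. V. Nazin and B. Miller, "The mirror descent control algorithm for weakly regular homogeneous finite Markov chains with unknown mean losses," *Proc. IEEE CDC-ECC*, 2011.

[2] E. Even-Dar, S. M. Kakade, and Y. Mansour, "Online Markov decision processes," *Math. Oper. Res.*, vol. 34, 2009.

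[3] P. Guan, M. Raginsky, and R. Willett, "Relax but stay in control: from value to algorithms for online Markov decision processes," arXiv:1310.7300.

[4] Y. Jin and A. Sidford, "Towards tight bounds on the sample complexity of average-reward MDPs," arXiv:2106.07046.

[5] S. Wang, J. Blanchet, and P. Glynn, "Optimal sample complexity for average reward Markov decision processes," arXiv:2310.08833.

[6] A. Yu. Mitrophanov, "Sensitivity and convergence of uniformly ergodic Markov chains," *J. Appl. Probab.*, vol. 42, 2005.

[7] Y. Kovchegov, "A note on adiabatic theorem for Markov chains," *Statist. Probab. Lett.*, vol. 80, 2010.

[8] L. Saloff-Coste and J. Zúñiga, "Merging and stability for time inhomogeneous finite Markov chains," arXiv:1004.2296.

[9] N. Moumeni, "Quantitative merging for time-inhomogeneous Markov chains in non-decreasing environments via functional inequalities," arXiv:2404.11432.

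[10] S. Chatterjee, "Spectral gap of nonreversible Markov chains," arXiv:2310.10876.

[11] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, vol. 80, 1958.

[12] J. Moser, "A Harnack inequality for parabolic differential equations," *Comm. Pure Appl. Math.*, vol. 17, 1964.

[13] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013.

[14] S. Boixo, E. Knill, and R. Somma, "Eigenpath traversal by phase randomization," *Quantum Inf. Comput.*, vol. 9, 2009.

## APPENDIX

### A. Auxiliary lemmas

Assumption A1 is in force. Write ${\rm osc}\,f=\max f-\min f$. Under $\mathbb E_d$ and $\mathbb P_d$, the pair $(X,Y)$ consists of two consecutive states of the stationary chain with matrix $\Pi(d)$. The first lemma rests on the familiar multilinearity of Cramer's rule.

*Lemma 1:* Every rule $d$ has a unique stationary distribution $p(d)$. There are probability weights $\mu_\phi$ on the deterministic rules such that, for all functions $G$,
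$$\mathbb E_dG(X,Y)=\sum_\phi\mu_\phi\,\mathbb E_\phi G(X,Y).\tag{6}$$
Also, for all $i$,
$$\Big\|\frac1m\sum_{t<m}\Pi(d)^t(i,\cdot)-p(d)\Big\|_{\rm TV}\le\frac18.\tag{7}$$

*Proof:* Given numbers $r(i,\ell)$, put $r_d(i)=\sum_\ell d^{i\ell}r(i,\ell)$ and consider the system
$$h-\Pi(d)h+\gamma\mathbf 1=r_d,\qquad h(1)=0.$$
Its matrix $\Lambda(d)$, in the unknowns $\gamma,h(2),\dots,h(K)$, is $I-\Pi(d)$ with the first column replaced by $\mathbf 1$.

By A1, the eigenvalue $1$ of $\Pi(\phi)$ is simple, and the other eigenvalues $\lambda$ lie in the open unit disc. Add all columns of $(1+x)I-\Pi(\phi)$ to the first, divide it by $x$, and let $x\to0$. This gives $\det\Lambda(\phi)=\prod(1-\lambda)>0$.

Determinants are multilinear in the rows. Hence both determinants in Cramer's rule for $d$ are averages of those for $\phi$, with weights $\prod_id^{i\phi(i)}$. The solution for $d$ is therefore unique, and it is the average of the solutions for $\phi$ with weights
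$$\mu_\phi\propto\det\Lambda(\phi)\prod_id^{i\phi(i)}.$$

Any stationary distribution $p$ satisfies $pr_d=\gamma$ for all $r$, so it is unique. Taking $r(i,\ell)=\sum_j\pi^\ell_{ij}G(i,j)$ gives (6).

Now take $r(i,\ell)=f(i)\in[0,1]$. For a deterministic rule,
$${\rm osc}\,h\le\sum_{t\ge0}\delta(\Pi(\phi)^t)\le2\tau.$$
By averaging, the same bound holds for $d$. The identity $\sum_{t<m}(\Pi(d)^tf-\gamma\mathbf 1)=h-\Pi(d)^mh$ gives (7). ∎

The next lemma is a Poincaré inequality for functions that depend on time.

*Lemma 2:* Let $p=p(d)$, and let functions $g_0,\dots,g_m$ satisfy $p\{g_m>\kappa\}\le3/4$. Then
$$pg_m-\kappa\le104\sum_{t<m}\mathbb E_d|g_{t+1}(Y)-g_t(X)|.\tag{8}$$

*Proof:* For sets $A_0,\dots,A_m$ with $p(A_m)\le3/4$, put
$$V_d=\sum_{t<m}\mathbb P_d\{1_{A_t}(X)\ne1_{A_{t+1}}(Y)\}.$$
It suffices to show that $p(A_m)\le104V_d$. Indeed, (8) then follows by taking $A_t=\{g_t>y\}$ and integrating over $y\ge\kappa$.

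Consider the stationary chain $(X_t)$ of a deterministic rule $\phi$, and put $a=\mathbb P\{X_0\in A_0\}$. The sequence $1_{A_t}(X_t)$ is nonconstant with probability at most $V_\phi$. If $0<a<1$, then A1 gives
$$\mathbb P\{X_m\notin A_m\mid X_0\in A_0\}+\mathbb P\{X_m\in A_m\mid X_0\notin A_0\}\ge1/2.$$
Thus $\min\{a,1-a\}\le2V_\phi$, which also holds for $a\in\{0,1\}$. Moreover, $|\mathbb P\{X_t\in A_t\}-a|\le V_\phi$.

So either all the sets $A_t$, or all their complements, have $p(\phi)$-measure at most $3V_\phi$. Their pairwise symmetric differences then have measure at most $6V_\phi$. Averaging by (6), we get $p(A_t\triangle A_{t'})\le6V_d$.

For the stationary chain of $d$ and each $t<m$, it follows that
$$\mathbb P\{X_0\in A_m,\ X_t\notin A_m\}\le6V_d+V_d+6V_d.$$
By (7), the average of the left side over $t<m$ is at least $p(A_m)(1/4-1/8)$. ∎

*Lemma 3:* Let $P_0,\dots,P_r$ be transition matrices of rules, with stationary distributions $p_0,\dots,p_r$. Let $W_1,\dots,W_r$ be stochastic matrices such that
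$$\varepsilon_j\triangleq\|p_{j-1}W_j-p_j\|_{\rm TV},\qquad\sum_j\varepsilon_j\le\tau^{-4}.$$
If $r\ge C\ln\tau$, then $Q=P_0^mW_1P_1^m\cdots W_rP_r^m$ satisfies
$$1-\delta(Q)\ge c\exp(-C\tau\ln^2\tau/r).$$

*Proof:* Take $0\le f\le1$ with $p_rf\ge1/2$. For a parameter $L\ge1$ chosen below, put
$$q=\frac{2\ln\tau}{L},\qquad\kappa=4^q,\qquad b=\frac{e^{-2L}}4,$$
so that $b^{-q}=\kappa\tau^4$. Apply the factors of $Q$ to $f+b$ from right to left. We call each factor $P_j^m$ a *window*.

*Step 1: one window.* Window $j$ produces functions $f_m,\dots,f_0$ with $f_t=P_jf_{t+1}$ and $b\le f_t\le1+b$. Put $g_t=f_t^{-q}$ and $p=p_j$.

We have $p(f_m-b)\ge1/2-\tau^{-4}\ge7/16$. Hence $p\{f_m\ge1/4\}\ge1/4$, and Lemma 2 applies.

For the stationary pair of $P_j$, let $y=f_t(X)$, $z=f_{t+1}(Y)$, and
$$B=z^{-q}-y^{-q}+qy^{-q-1}(z-y)\ge0.$$
Since $\mathbb E(z\mid X)=y$, we have $D_t\triangleq pg_{t+1}-pg_t=\mathbb EB\ge0$.

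If $z=ye^x$ with $x\ge0$, then
$$y^{-q}-z^{-q}\le qxy^{-q},\qquad B=y^{-q}\left(e^{-qx}-1+q(e^x-1)\right)\ge\tfrac12qx^2y^{-q}.$$
Therefore $(y^{-q}-z^{-q})_+^2\le2qy^{-q}B$ in all cases.

Put $\Psi_j^+=pg_m$, $\Psi_j^-=pg_0$ and $D=\Psi_j^+-\Psi_j^-=\sum_tD_t$. The identity $|x|=x+2(-x)_+$ and the Cauchy–Schwarz inequality give
$$\sum_{t<m}\mathbb E|g_{t+1}(Y)-g_t(X)|\le\sum_{t<m}\Big(D_t+2\sqrt{2q\Psi_j^+D_t}\Big)\le D+2\sqrt{2qm\Psi_j^+D}.$$
If $\Psi_j^+\ge2\kappa$, the left side is at least $\Psi_j^+/208$ by (8). Then $D\ge\beta\Psi_j^+$, where $\beta=c_1/\max\{1,q\tau\}$ and $c_1\in(0,1)$ is absolute. If $\Psi_j^+<2\kappa$, we use $D\ge0$. In both cases,
$$\Psi_j^-\le(1-\beta)\Psi_j^++2\kappa\beta.\tag{9}$$

*Step 2: successive windows.* Jensen's inequality and the bound $0\le g_t\le\kappa\tau^4$ give
$$\Psi_{j-1}^+\le\Psi_j^-+\varepsilon_j\kappa\tau^4.$$
Iterating this together with (9), we obtain
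$$\Psi_0^+\le e^{-\beta r}\kappa\tau^4+2\kappa+\kappa.$$
Choose $L=1+8\tau\ln^2\tau/(c_1r)$. For $r\ge4\ln\tau/c_1$ we then have $\beta r\ge4\ln\tau$, so $\Psi_0^+\le4\kappa$.

*Step 3: an arbitrary initial state.* In window $0$, every $g_t$ has mean at most $4\kappa$. By Markov's inequality, the set
$$A=\{i:g_t(i)<\kappa\tau^2\text{ for all }t<m\}$$
has $p_0(A)\ge1-4m/\tau^2\ge3/4$. On $A$,
$$f_t-b\ge\frac{e^{-L}-e^{-2L}}4\ge\frac{e^{-L}}8.$$
By (7), each state $i$ has some $t<m$ with $P_0^t(i,A)\ge1/2$. Hence
$$Qf(i)=P_0^t(f_t-b)(i)\ge e^{-L}/16.$$
For any set of states, either its indicator or that of its complement is an admissible $f$. Thus $\delta(Q)\le1-e^{-L}/16$. ∎

For short times we use a direct selection of actions.

*Lemma 4:* Every rule satisfies $1-\delta(\Pi(d)^\tau)\ge\frac12(2\tau)^{-\tau}$.

*Proof:* Let $0\le f\le1$ and $f_t=\Pi(d)^{\tau-t}f$. For each state $i$ and each action with $d^{i\ell}>0$, form the $2\tau$ ratios
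$$\frac{\sum_j\pi^\ell_{ij}f_{t+1}(j)}{f_t(i)},\qquad\frac{\sum_j\pi^\ell_{ij}(1-f_{t+1}(j))}{1-f_t(i)},\qquad0\le t<\tau.$$
A zero denominator forces a zero numerator, and we put $0/0=0$. Each ratio has mean at most $1$ under the weights $d^{i\ell}$. Hence some action $\phi(i)$ makes their sum at most $2\tau$.

Iteration gives $\Pi(\phi)^\tau f\le(2\tau)^\tau f_0$, and likewise for $1-f$. By A1, for all $i,i'$,
$$1-f_0(i)+f_0(i')\ge\tfrac12(2\tau)^{-\tau}.$$
Since $f$ is arbitrary, the lemma follows. ∎

### B. Proofs of the upper bounds

*Theorem 1.* For $\Delta\ge C\tau\ln\tau$, apply Lemma 3 with $P_j=\Pi(d)$, $W_j=I$ and $r=\lfloor\Delta/m\rfloor-1$. For smaller $\Delta\ge\tau$, apply Lemma 4; in this range $\tau\ln(2\tau)\le C\tau^2\ln^2\tau/\Delta$. This proves (2).

Put $T=\min\{\Delta,\lceil\tau^2\ln^2\tau\rceil\}$. The first $t$ steps of a $\Delta$-held schedule contain at least $t/(2T)-1$ disjoint runs of $T$ equal rules. Applying (2) to each run gives the upper bound in (3). ∎

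*Theorem 3.* The rule $d^{(s)}$ is surely in force on $[t_s+H,t_{s+1})$. Fill each such interval from the left with windows of length $m$. A block, or an initial part of one, of length $T\ge2H$ contains at least $T/(4m)$ windows. So $[0,t)$ contains at least $(t-2H)/(4m)$ windows.

The delays are independent, so $\bar Q_t$ factors into these windows and stochastic matrices around them. Between two windows of one block, the factor is $I$. Write $\Pi_s=\Pi(d^{(s)})$. Between blocks $s-1$ and $s$, the factor is
$$W=\Pi_{s-1}^a\,\mathbb E\big[\Pi_{s-1}^{J_s}\Pi_s^{H-J_s}\big]$$
for some integer $a\ge0$. The variable $H-J_s$ is a sum of $k$ independent variables uniform on $\{0,\dots,m-1\}$. Therefore
$$p(d^{(s-1)})W=p(d^{(s-1)})\Big(\frac1m\sum_{j<m}\Pi_s^j\Big)^k.$$
By (7), the matrix in parentheses has coefficient $\delta\le1/4$. So this distribution is within $4^{-k}\le\tau^{-6}$ of $p(d^{(s)})$, however different the two rules are.

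Lemma 3 thus applies to any $r+1$ consecutive windows with $C\ln\tau\le r\le\tau^2$. Taking the largest available $r$ gives (5). A group with $r=\lceil\tau\ln^2\tau\rceil$ has coefficient at most $1-c$, and a bounded number of such groups gives the last assertion. ∎

*Theorem 2.* Take $T$ consecutive rules of a $v$-slow schedule, with $Tv<1$. In each row, the entries decrease by a total of at most $v$ per step. Their entrywise minimum therefore has row sums at least $1-Tv$. Normalizing it gives a rule $d'$ such that, throughout the interval,
$$\Pi(d_t)\ge(1-Tv)\Pi(d')\quad\text{entrywise}.\tag{10}$$
By (1), $Q\ge aQ'$ implies $1-\delta(Q)\ge a(1-\delta(Q'))$. Put $R=\sqrt{v\tau^3\ln^3\tau}$.

First let $v\le c_2/(\tau\ln\tau)$, where $c_2$ is a small absolute constant; in particular, $3Hv\le1/2$. Put $t_s=2Hs$, and let $d^{(s)}$ be the rule given by (10) on $[t_s,t_s+3H)$. The delayed strategy uses $d^{(s)}$ only inside this interval, whatever the delays. Hence $Q_T\ge(1-3Hv)^T\bar Q_T$, and (5) yields
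$$1-\delta(Q_T)\ge c\exp\left(-6HvT-C\tau^2\ln^2\tau/T\right).$$
Choose $T=\lceil\tau^2\ln^2\tau/(1+R)\rceil$, which is admissible in (5) for small $c_2$. Both terms in the exponent are then at most $C(1+R)$.

Now let $c_2/(\tau\ln\tau)<v\le1/(2\tau)$, and take $T=\tau$. By (10) and Lemma 4, $1-\delta(Q_T)\ge\frac12(4\tau)^{-\tau}$. Here $R\ge\sqrt{c_2}\,\tau\ln\tau$.

In both cases, $1-\delta(Q_T)\ge ce^{-CR}$ with $T\le2\tau^2\ln^2\tau$. The same estimate holds on each later interval of length $T$. This gives the upper bound in (4). ∎

### C. Proof of Proposition 1

Fix a deterministic rule with transition matrix $P$. Start at the gate, and let $\eta$ be the return time. We first find an integer $a\le2n$ such that
$$\mathbb P\{\eta=t\}\ge c/n\qquad\text{for }a\le t\le a+w.\tag{11}$$

Suppose that a reset is performed at some time $\zeta\le n$ before the return, with probability at least $1/128$. On this event $\eta=\zeta+n-8w-U$. Some interval $[\zeta_0,\zeta_0+w)$ with $\zeta_0\le n$ contains $\zeta$ with probability at least $c$. Then (11) holds with $a=\zeta_0+n-8w$.

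Now follow the first $3w$ steps in the active lane, assuming no drop. If this path uses reset, it does so with probability at least $1/2$, and we are done. Otherwise its positions are $x_j=1+2\min\{j,j_0\}$ for some $j_0$. A drop at a given step $j\le3w$ has probability at least $1/(2n)$. There are two cases.

- The rule resets at some passive state with the current label and position at least $x_w$. Then every drop at $j\le w$ leads to a reset before time $n$. These drops have total probability at least $w/(2n)=1/128$, and we are done.
- There is no such state. Then a drop at $j\in[w,3w]$ gives $\eta=n+j-2\min\{j,j_0\}$. This takes $w+1$ consecutive values on one of the intervals $[w,2w]$, $[2w,3w]$.

Thus (11) holds.

Put $r=768$, so that $rw/3=4n$. Every integer in $[rw/3,2rw/3]$ has at least $cw^{r-1}$ representations as a sum of $r$ integers in $[0,w]$. To see this, choose the first $r-1$ terms within $w/(3r)$ of the required average. With $t_*=ra+4n$, we conclude that
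$$P^t({\rm gate},{\rm gate})\ge c/n\qquad\text{for }t_*\le t\le t_*+4n.$$

From any state, the chain is outside the active lane within $n$ steps with probability at least $1/2$. It then reaches the gate within $2n$ more steps. Hence $P^t(i,{\rm gate})\ge c/n$ for all $i$ and all $t\in[t_*+3n,t_*+4n]$.

For $0\le j<n/2$, a visit to the gate is preceded, $j$ steps earlier, by a visit to the free state at $-j$. So $P^{t_*+3n}$ has $n/2$ columns bounded below by $c/n$, and $\delta(P^{t_*+3n})\le1-c$. Since $t_*\le Cn$, this proves A1.

Under a rule with positive entries, all states communicate with the gate, and returns to it are possible at two consecutive times. The chain is therefore weakly regular. ∎

### D. Proofs of the lower bounds

Choose the largest $w$ with $C_0n\le\tau$, so that $c\tau\le n\le\tau$. Start the chain in the free state at $8w+o$, where $o\in\{0,n/2\}$. Let $x_t$ now be the position at time $t$, and define the deviation
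$$e_t\equiv x_t-(8w+o+t)\pmod n,\qquad-n/2<e_t\le n/2.$$
For the two values of $o$, the condition $|e_t|<16w$ describes disjoint sets of positions. It is therefore enough to keep the deviation small.

A *call* is an instant $t_s$ in the held schedule, or an instant at which the action reset is drawn in the slow schedule. In both schedules, calls lie within $w$ of a beat. A reset is performed exactly when a call finds the chain in the station. For the held schedule this is true because, after each step of block $s$, an occupied station state has label $s\bmod2$.

Call a beat $t$ *own* if $t+o\equiv0\pmod n$. Suppose that $|e_t|\le6w$ at a call.

- If the nearby beat is not own, then $x_t\in[33w,47w]$, and no reset is performed.
- If it is own, then $x_t\in[w,15w]$. Either a reset is performed and gives $|e_{t+1}|\le2w$, or the state is free. In the latter case the chain was reset, or started, within the preceding $15w$ steps.

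Let $M_t$ be the sum of the displacements minus one, over all steps before $t$ at which no reset is performed. This is a martingale with increments in $[-1,1]$. Between resets, $e_t$ and $M_t$ have the same increments modulo $n$.

*Finite lower bounds.* Let $\Delta\ge\tau$, or $v\le1/(2\tau)$. Divide time into segments of length $S$, where
$$S=2\Delta'\ \text{ (held schedule)},\qquad S=n\lceil(vn)^{-1/2}\rceil\ \text{ (slow schedule)}.$$
A segment is *good* if it contains a call near an own beat, and $M$ stays within $w/2$ of its value at the start of the segment, up to and including its end.

We claim that $|e_t|\le6w$ as long as all segments are good. Suppose this holds before time $t$. Let $t'\le t$ be the last instant that is $0$ or immediately follows a reset. The two cases above give $|e_{t'}|\le2w$ and $t-t'\le2S+15w\le3S$. The interval $[t',t]$ is covered by at most four segments, so $|M_t-M_{t'}|\le4w$. The claim follows by induction.

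By the maximal Azuma–Hoeffding inequality, the condition on $M$ fails in a given segment with probability at most $2e^{-w^2/(8S)}$. In the held schedule, every segment contains a call at an own beat. In the slow schedule the calls are independent, and the probabilities $\alpha_t$ near own beats sum to $vw^2$ per period $n$. A segment therefore has no such call with probability at most $e^{-vw^2S/n}$.

Put $R=\tau^2/\Delta$ for the held schedule and $R=\sqrt{v\tau^3}$ for the slow one. In both cases $c\tau^2/R\le S\le C\tau^2/R$, and a segment is bad with probability at most $3e^{-cR}$. Thus
$$\delta(Q_{jS})\ge1-6je^{-cR},\qquad j=1,2,\dots$$
If $R$ exceeds a large absolute constant, the forgetting time is at least $c\tau^2R^{-1}e^{cR}$. After decreasing $c$, this is at least $c\tau^2e^{cR}$.

For smaller $R$, use the constant rule that chooses stop or go with equal probabilities; it belongs to both classes. Since $\mathbb EM_t^2\le t$, Chebyshev's inequality gives $\delta(Q_t)\ge1-32t/n^2$. The forgetting time is then at least $c\tau^2$. This proves the lower bounds in (3) and (4).

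*No forgetting.* Let $\Delta\le n/2$, or $v\ge1/w$. Then every beat is surely a call. At the start, and after a reset near an own beat, the state is free and $|e_t|\le2w$. The chain reaches the gate between $10w$ and $6w$ steps before its next own beat. By that beat it can advance at most $20w$, so it cannot leave the station except by reset. It is therefore reset within $w$ of the beat, and the argument repeats.

Throughout, $|e_t|\le12w<16w$. Hence $\delta(Q_t)=1$ for every $t$, which completes the proofs of Theorems 1 and 2. ∎
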